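\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Estimating Makespan via Weighted Random Sampling\\ with Inexact Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the optimal makespan of $n$ jobs on $m\ge2$ identical machines, within a factor $1\pm\eps$, from samples drawn in proportion to processing time. The sublinear time schemes of Fu, Huo and Zhao assume that each sample comes with its exact processing time. We show how far this assumption can be relaxed, when the total load is given, $\eps$ is sufficiently small and $n\ge m/\eps$.

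If a sample reveals only which job was drawn, then $\Theta\big(\tfrac{m\log^2m}{\eps^3\log(m/\eps)}\big)$ samples are necessary and sufficient. If it also reports the processing time, overstated by a factor of at most $1+\delta$, where $\delta$ is at least a large constant times $\eps$, then this bound is multiplied by $(m/\eps)^{-\Theta(\eps/(\delta\log m))}$. For $m\ge\eps^{-2}$ there is a sharp threshold: $O(m\log m/\eps)$ samples suffice when $\delta/\eps$ is a constant below $2$, and $\Theta(m\log m/\eps^3)$ are needed when it is a constant above $2$.
\end{abstract}
\noindent\textbf{keywords:} sublinear algorithms, makespan minimization, weighted random sampling, lower bounds

\section{Introduction}

We study the number of samples needed to estimate the optimal makespan on parallel machines. An instance has $m\ge2$ identical machines and $n$ jobs with processing times $p_1,\dots,p_n\ge0$, whose total is $P>0$. A schedule places each job on one machine, and its makespan is the largest total processing time on a machine. The smallest makespan of any schedule is denoted by $\OPT$.

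\citet{FHZ26} showed that $\OPT$ can be approximated within a factor $1+\eps$ from $\tilde O(m^5\sqrt n/\eps^4)$ weighted samples, each of which is job $j$ with probability $p_j/P$. In their model a sample carries the exact value of $p_j$. Their algorithms use this value to sort the samples into classes of relative width $\Theta(\eps/m)$.

Our goal is to find out how much of this precision is needed. The question is raised by packet monitoring, which they name as a source of weighted samples. A random packet selects a flow with probability proportional to the number of packets in the flow. However, the packet only identifies the flow and does not give its size. The total number of packets, on the other hand, is available from one counter. This suggests the following model.

\begin{definition}
Let $0\le\delta<\infty$. In {\bf weighted random sampling with precision $\delta$}, each job has a fixed \emph{report} $\tilde p_j$ with $p_j\le\tilde p_j\le(1+\delta)p_j$. Each sample is, independently, the pair $(j,\tilde p_j)$ with probability $p_j/P$. Precision $\delta=\infty$ means that only $j$ is returned.

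We write $s(m,\eps,\delta)$ for the least $s$ such that some randomized algorithm, given $m,\eps,\delta,P$ and at most $s$ samples, outputs $T$ with $|T-\OPT|\le\eps\,\OPT$ with probability at least $2/3$, for every instance and every choice of reports.
\end{definition}

The total $P$ has to be supplied once $\delta>2\eps/(1-\eps)$. Otherwise an instance and a copy scaled by $1+\delta$ could produce the same samples and reports, and no output would suit both. Once $P$ is supplied, the number of samples no longer needs to grow with $n$.

\subsection{Related work}

With exact weights, \citet{MPX07} estimated a sum from $\tilde O(\sqrt n/\eps^{7/2})$ weighted samples, and \citet{BT22} found the optimal bound $\Theta(\sqrt n/\eps)$ for known $n$. Instance-dependent bounds were given recently by \citet{BMP26}. \citet{BBS09} applied weighted sampling to bin packing. The closest work is that of \citet{FHZ26}. The lower bound noted there is the $\Omega(\sqrt n)$ bound inherited from sum estimation, which does not apply when $P$ is given.

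When $\delta=\infty$, the task is to estimate the symmetric property $\OPT/P$ of an unknown distribution. For properties such as entropy, one can save a logarithmic factor over the empirical distribution \citep{VV11,JVHW15,WY16}. The upper bounds use polynomial approximation, and the lower bounds use distributions with matching moments. These techniques go back to \citet{LNS99} and \citet{CL11}, and we use both.

The general results of that line do not give our bounds. \citet{HJW18} learn the sorted probabilities of a distribution on $d$ points from $s$ samples, with $\ell_1$ error $O(\sqrt{d/(s\log s)})+s^{o(1)}\min\{\sqrt{d/s},s^{-1/3}\}$. For two machines we have $d\approx1/\eps$ and $s\approx d^3$, which is just where this guarantee stops improving on the empirical distribution. For many machines, an $\ell_1$ error may fall entirely on one machine. A rate of the shape $\log^2/\log$ appears in the work of \citet{CV19} on testing the sparsity of a Gaussian mean vector, and our main lower bound is related to theirs in spirit.

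\subsection{New contribution}

Let
\[
B=\frac{m\ln^2m}{\eps^3\ln(m/\eps)}
\qquad\text{and}\qquad
\rho=\frac{\eps}{\delta}\cdot\frac{\ln(m/\eps)}{\ln m},
\]
with $\rho=0$ when $\delta=\infty$. We prove the following two theorems.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,c,C,C_0>0$ such that, for all $m\ge2$, $0<\eps\le\eps_0$ and $C_0\eps\le\delta\le\infty$,
\[
c\,B\,e^{-C\rho}\;\le\;s(m,\eps,\delta)\;\le\;C\,B\,e^{-c\rho}.
\]
In particular, $s(m,\eps,\infty)=\Theta\big(\tfrac{m\log^2m}{\eps^3\log(m/\eps)}\big)$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Fix $0<\zeta<1$. Let $\eps$ be sufficiently small in terms of $\zeta$, and let $m\ge\eps^{-2}$. Then
\[
s(m,\eps,\delta)=
\begin{cases}
O\big(m\log m/(\zeta\eps)\big)&\text{if }\delta\le(2-\zeta)\eps,\\[2pt]
\Theta\big(m\log m/\eps^3\big)&\text{if }\delta\ge(2+\zeta)\eps.
\end{cases}
\]
\end{theorem}

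The algorithms do not know $n$. The lower bounds hold for every $n\ge m/\eps$, even if $n$ and all $n$ reports are given to the algorithm.

In the range of Theorem~\ref{thm:main}, reports save more than a constant factor exactly when $\delta=o(\eps\log_m(m/\eps))$. For two machines the complexity is $\Theta(\eps^{-3}/\log\frac1\eps)$ without reports, and it is $\eps^{-3+\Theta(1/K)}$ with precision $K\eps$, for each constant $K\ge C_0$. In Theorem~\ref{thm:threshold}, crossing $\delta=2\eps$ costs a factor of at least order $\eps^{-2}$, after which the reports save at most a constant factor.

When $m$ is small, $B$ samples are too few to estimate every relevant job within a factor $1\pm\eps$. The key step of our algorithm avoids such estimates. We divide the jobs into narrow classes, and show that $\OPT$ is nearly determined by the total length of the $a$ shortest jobs of each class, for all $a$. These totals can be estimated better than the individual jobs.

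The lower bounds use $km+1$ nearly equal jobs, so that some machine must take $k+1$ of them. The main step is an explicit pair of distributions with many equal moments. One of them makes a fraction of order $1/m$ of the jobs shorter, and the other makes almost none shorter. The distance at which so small a fraction can be hidden produces the factor $\log^2m$.

Section~\ref{sec:frame} defines our sketch and derives the makespan from it. Section~\ref{sec:upper} computes the sketch from samples. Section~\ref{sec:lower} gives the lower bounds and completes the proofs of both theorems. Section~\ref{sec:conclusions} concludes.

\section{Definitions and Framework of the Algorithms}\label{sec:frame}

\subsection{Definitions}

Throughout, $\eps$ is below a sufficiently small absolute constant, implied constants are absolute, and $x_+=\max(x,0)$. In all algorithms we rescale so that $P=m$, and hence $\OPT\ge1$. For a set $H$ of jobs, $p(H)$ is its total processing time and $\OPT(H)$ is its optimal makespan on the $m$ machines.

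\begin{definition}\label{def:sketch}
A \emph{prefix sketch} consists of a set $H$ of jobs, a partition of $H$ into nonempty classes $H_1,\dots,H_h$, and numbers $\hat L_c(a)$ for $1\le c\le h$ and $0\le a\le|H_c|$. Let $L_c(a)$ be the total processing time of the $a$ shortest jobs in $H_c$. The sketch is \emph{accurate} if:
\begin{enumerate}
\item $H$ contains every job with $p_j>9\eps$;
\item processing times in the same class differ by at most $\eps/\sqrt{h\ln m}$;
\item there are $e_c\ge0$ with $\sum_ce_c\le9\eps$ such that $|\hat L_c(a)-L_c(a)|\le9\eps L_c(a)+e_c$ for all $c$ and $a$.
\end{enumerate}
\end{definition}

We borrow the next notion from \citet{FHZ26}.

\begin{definition}
A \emph{sketch schedule} is a matrix $\mathbf a=(a_{ic})$ of nonnegative integers with $\sum_{i=1}^ma_{ic}=|H_c|$ for every $c$. It gives machine $i$ exactly $a_{ic}$ jobs of class $c$, without saying which ones. For a set $S$ of machines, let $a_c(S)=\sum_{i\in S}a_{ic}$.
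\end{definition}

\subsection{Approximating the Makespan from a Sketch}

\noindent{\bf Main Algorithm:}
\begin{enumerate}
\item compute a prefix sketch
\item return $\max(1,\hat T)$, where
$\displaystyle\hat T=\min_{\mathbf a}\ \max_{\emptyset\ne S\subseteq[m]}\ \frac1{|S|}\sum_{c}\hat L_c(a_c(S))$
\end{enumerate}

Short jobs are handled by the usual List Scheduling argument \citep{G66}.

\begin{lemma}\label{lem:short}
If $H$ contains every job with $p_j>\tau$, then $\OPT-\tau\le\max(1,\OPT(H))\le\OPT$.
\end{lemma}
\begin{proof}
The second inequality is clear. For the first, schedule $H$ optimally and add each other job to a least loaded machine. Such a job starts by time $P/m=1$ and ends by time $1+\tau$.
\end{proof}

Let $T^*$ be defined like $\hat T$, with $L_c$ in place of $\hat L_c$.

\begin{lemma}\label{lem:formula}
If processing times in the same class differ by at most $w$, then
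\[
T^*\le\OPT(H)\le T^*+w\sqrt{h\ln m}.
\]
\end{lemma}
\begin{proof}
Let $\mathbf a$ count the jobs in an optimal schedule of $H$. Every set $S$ of machines carries at least $\sum_cL_c(a_c(S))$, so $T^*\le\OPT(H)$.

Now fix $\mathbf a$ attaining $T^*$. Consider the polytope of fractional assignments $x_{ij}\ge0$ with $\sum_ix_{ij}=1$ and $\sum_{j\in H_c}x_{ij}=a_{ic}$. Let $y$ be a probability vector on the machines. Number them so that $y_1\ge\dots\ge y_m$, and put $y_{m+1}=0$. In each class, give the $a_{1c}$ shortest jobs to machine $1$, the next $a_{2c}$ to machine $2$, and so on. The first $i$ machines then carry $\sum_cL_c(a_c([i]))\le iT^*$. So the $y$-weighted load is at most $\sum_i(y_i-y_{i+1})\,iT^*=T^*$. By the minimax theorem, some $x$ in the polytope gives every machine a load of at most $T^*$.

We round $x$ using the slots of \citet{ST93}. For machine $i$ and class $c$, take the fractions $x_{ij}$, $j\in H_c$, in order of processing time, and pour them into $a_{ic}$ consecutive slots of capacity one. The resulting job--slot matrix of class $c$ is doubly stochastic. By Birkhoff's theorem it is the mean of a random perfect matching. Draw these matchings independently for the $h$ classes.

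The longest job eligible for a slot is no longer than the shortest job eligible for the next slot of the same machine and class. Hence the load that class $c$ puts on machine $i$ lies in a fixed interval of length at most $w$. The expected total load of machine $i$ is at most $T^*$. By Hoeffding's inequality, this load exceeds $T^*+w\sqrt{h\ln m}$ with probability at most $m^{-2}$. So in some outcome no machine exceeds it.
\end{proof}

\begin{proposition}\label{prop:frame}
Given an accurate prefix sketch, the Main Algorithm returns a value within $28\eps\,\OPT$ of $\OPT$.
\end{proposition}
\begin{proof}
Condition 3 gives $|\hat T-T^*|\le9\eps T^*+9\eps$. Condition 2 and Lemma~\ref{lem:formula} give $0\le\OPT(H)-T^*\le\eps$. Condition 1 and Lemma~\ref{lem:short} give $|\max(1,\OPT(H))-\OPT|\le9\eps$. Add these errors, using $\max(1,T^*)\le\OPT$.
\end{proof}

\section{Computing the Sketch from Inexact Samples}\label{sec:upper}

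\subsection{Preliminaries}

A \emph{round of rate $\lambda$} draws $\Poi(m\lambda)$ samples. The numbers $X_j$ of occurrences of the jobs are then independent, and $X_j\sim\Poi(\lambda p_j)$. An algorithm gives up if a round asks for more than $20m\lambda$ samples. This adds at most $0.05$ per round to its failure probability, and we analyze the rounds without this cap.

We use three standard facts. Write $\pi_\mu$ for the probability mass function of $\Poi(\mu)$, and $X^{\underline i}=X(X-1)\cdots(X-i+1)$.

\begin{lemma}\label{lem:poisson}
Let $X\sim\Poi(\mu)$ with $\mu>0$.
\begin{enumerate}[(a)]
\item $\Pr(|\sqrt X-\sqrt\mu|\ge t)\le2e^{-t^2}$ for $t\ge0$.
\item For a polynomial $q(z)=\sum_ib_iz^i$, the variable $\hat q(X)=\sum_ib_iX^{\underline i}$ has mean $q(\mu)$ and variance $\sum_{i\ge1}\mu^iq^{(i)}(\mu)^2/i!$.
\item $\sum_x\pi_{\mu+u}(x)\pi_{\mu+v}(x)/\pi_\mu(x)=e^{uv/\mu}$ for $u,v\ge-\mu$.
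\end{enumerate}
\end{lemma}
\begin{proof}
The Chernoff exponent of either tail at $x$ is $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$, which gives (a). For (b), use $\E X^{\underline i}=\mu^i$ and $X^{\underline a}X^{\underline b}=\sum_i\binom ai\binom bi\,i!\,X^{\underline{a+b-i}}$. By bilinearity, $\E\hat q(X)^2=\sum_{i\ge0}\mu^iq^{(i)}(\mu)^2/i!$. Part (c) follows by summing the exponential series.
\end{proof}

One round finds the long jobs and locates them roughly.

\begin{lemma}\label{lem:first}
Run a round of rate $\lambda\ge8\eps^{-1}\ln(m/\eps)$, and let
\[
\hat p_j=X_j/\lambda,\qquad H=\{j:\hat p_j\ge4\eps\},\qquad \sigma=\sqrt{2\ln(m/\eps)/\lambda}.
\]
With probability at least $0.95$, the set $H$ contains every job with $p_j>9\eps$, and every $j\in H$ satisfies $p_j\ge\eps$ and $|\sqrt{\hat p_j}-\sqrt{p_j}|\le\sigma$.
\end{lemma}
\begin{proof}
For the analysis, pack the jobs with $p_j<\eps$ into bundles of total less than $2\eps$, all but at most one of total at least $\eps$. Every other job is a bundle by itself. There are at most $m/\eps+1$ bundles, and the count of each is Poisson. By Lemma~\ref{lem:poisson}(a), all bundles $J$ satisfy $|\sqrt{\hat p(J)}-\sqrt{p(J)}|\le\sigma$, except with probability $2(m/\eps+1)(m/\eps)^{-2}\le0.05$. Since $\sigma\le\sqrt\eps/2$, a job with $p_j<\eps$ then has $\hat p_j\le(\sqrt2+\frac12)^2\eps<4\eps$, and a job with $p_j>9\eps$ has $\hat p_j>4\eps$.
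\end{proof}

We also need a polynomial that approximates $u_+$. We obtain it from a kernel of Jackson's type. Its error consists of a horizontal shift and a much smaller vertical term.

\begin{lemma}\label{lem:poly}
Let $r\ge2$ be an integer, let $N\ge1$ be odd, and let $D=2rN$. There is a polynomial $Q$ of degree at most $D$ such that, for all $u\in[-1,1]$ and $i\ge1$,
\[
u_+\le Q(u)\le\Big(u+\frac4N\Big)_++\frac4N\,4^{-r},
\qquad |Q^{(i)}(u)|\le(i-1)!\,5^D.
\]
\end{lemma}
\begin{proof}
As $N$ is odd, $\sin(N\arcsin u)$ is an odd polynomial of degree $N$. So
\[
\varphi(u)=\Big(\frac{\sin(N\arcsin u)}{Nu}\Big)^{2r}
\]
is an even polynomial of degree $2r(N-1)$, and $0\le\varphi(u)\le(N|u|)^{-2r}$ on $[-1,1]$. For $0\le u\le1/N$ we have $Nu\le N\arcsin u\le\pi/2$, and hence $\varphi(u)\ge4^{-r}$. Thus $Z=\int_{-1}^1\varphi\ge2\cdot4^{-r}/N$.

Let $V$ have density $\varphi/Z$ on $[-1,1]$. On this interval, $Q(u)=\E(u-V)_+$ is a polynomial of degree $2r(N-1)+2\le D$. Jensen's inequality gives $Q(u)\ge u_+$. The upper bound follows from $(u-V)_+\le(u+\frac4N)_++(-V-\frac4N)_+$ and
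\[
\E\Big(-V-\frac4N\Big)_+\le\frac1Z\int_{4/N}^\infty v\,(Nv)^{-2r}\,dv
=\frac{4^{2-2r}}{Z(2r-2)N^2}\le\frac4N\,4^{-r}.
\]
Finally, $0\le Q'\le1$ on $[-1,1]$. Bernstein's lemma says that a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has modulus at most $\max_\pm|z\pm\sqrt{z^2-1}|^D$ at each complex $z$. So $|Q'(z)|\le5^D$ for $|z|\le2$. Cauchy's estimate on the circle of radius $1$ around $u$ gives the bound on the derivatives.
\end{proof}

For the rest of this section, let $\ell=\ln(1/\eps)$ and $r=\lceil\ln m\rceil+1$. Then $2\le r\le3\ln m$ and $4^{-r}\le1/m$. We call $m$ \emph{small} if $r\le\ell/400$, and \emph{large} otherwise.

\subsection{Estimating the Makespan When \texorpdfstring{$m$}{m} is Large}

For large $m$, the empirical processing times are enough. The following bound holds for every $m$.

\begin{lemma}\label{lem:plugin}
For every $\delta$, we have $s(m,\eps,\delta)=O(m\eps^{-3}\ln(m/\eps))$.
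\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:first} with $\lambda=2\eps^{-3}\ln(m/\eps)$, so that $\sigma=\eps^{3/2}$. On its success event, each $j\in H$ has $\sigma\le\eps\sqrt{p_j}$, and so $|\hat p_j-p_j|\le3\eps p_j$. Return the larger of $1$ and the optimal makespan of $(\hat p_j)_{j\in H}$. By Lemma~\ref{lem:short}, the error is at most $12\eps\,\OPT$. Now replace $\eps$ by $\eps/12$.
\end{proof}

\subsection{Generating a Sketch When \texorpdfstring{$m$}{m} is Small}

Assume that $m$ is small, so that $m\le\eps^{-1/400}$, and that $\delta\ge\eps$. The algorithm rests on the identity
\begin{equation}\label{eq:legendre}
L_c(a)=\max_{t\in\mathbb R}\Big(at-\sum_{j\in H_c}(t-p_j)_+\Big).
\end{equation}
Indeed, keeping only the $a$ shortest jobs in the sum bounds the expression by $\sum\min(t,p_j)\le L_c(a)$. Equality holds when $t$ is the $a$-th smallest processing time, or $t=0$ if $a=0$.

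The first round forms the classes and places each job in a window of relative length $N\eps$. The window comes from the report if that is precise enough, and from the count otherwise. The second round estimates the terms $(t-p_j)_+$. Below, $C_1\ge25$ is a large absolute constant.

\medskip
\noindent{\bf Prefix-Sketch-Algorithm}

\noindent{\bf Input:} $m$, $\eps$, $\delta$, and access to samples of precision $\delta$

\noindent{\bf Output:} a prefix sketch
\begin{enumerate}[1.]
\item Choose the parameters
\begin{enumerate}[a.]
\item let $N_0$ be the largest odd integer with $2rN_0\le\ell/200$
\item let $N$ be the least odd integer with $N\ge\min(\delta/\eps,N_0)$, and let $D=2rN$
\item let $\displaystyle\lambda=\frac{C_1D}{N^2\eps^3}\,e^{-\ell/(50D)}$ and $\eta=\eps^{1.4}$, and take $Q$ from Lemma~\ref{lem:poly}
\item let $G$ consist of $0$ and the integer powers of $1+\eps$ in $[\eps/2,m]$
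\end{enumerate}
\item Form the classes and windows
\begin{enumerate}[a.]
\item run a round of rate $\lambda$, and define $\hat p_j$, $H$ and $\sigma$ as in Lemma~\ref{lem:first}
\item partition $H$ into classes by the value of $\lfloor\hat p_j/\eta\rfloor$
\item for $j\in H$, let $\bar p_j=\tilde p_j$ if $\delta\le N\eps$, and $\bar p_j=(\sqrt{\hat p_j}+\sigma)^2$ otherwise
\item let $W_j=N\eps\bar p_j$; the \emph{window} of job $j$ is $(\bar p_j-W_j,\bar p_j)$
\end{enumerate}
\item Estimate the prefix sums
\begin{enumerate}[a.]
\item run a new round of rate $\lambda$, with counts $X_j$
\item for $j\in H$ and $t\in G$, let $q_{j,t}(z)=W_j\,Q\big((t-z/\lambda)/W_j\big)$ and
\[
g_j(t)=\begin{cases}
0&\text{if }t\le\bar p_j-W_j,\\
\hat q_{j,t}(X_j)&\text{if $t$ is in the window of $j$},\\
t-X_j/\lambda&\text{if }t\ge\bar p_j
\end{cases}
\]
\item let $\hat L_c(a)=\max_{t\in G}\big(at-\sum_{j\in H_c}g_j(t)\big)$
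\end{enumerate}
\end{enumerate}

The parameters satisfy $4\le D\le\ell/200$ and $N\le\ell$. Hence $N\eps\le1/2$ and
\begin{equation}\label{eq:lambda}
\lambda\ge\eps^{-3+1/200}/\ell\ge\eps^{-2.99}.
\end{equation}
In particular, Lemma~\ref{lem:first} applies. In the next three lemmas we fix an outcome of the first round for which its conclusion holds. Probabilities then refer to the second round.

\begin{lemma}\label{lem:classes}
We have $h\le\eps^{-0.71}$, and Conditions 1 and 2 of Definition~\ref{def:sketch} hold. Moreover, $p_j\le\bar p_j\le(1+N\eps)p_j$ for all $j\in H$.
\end{lemma}
\begin{proof}
Condition 1 is part of Lemma~\ref{lem:first}. By \eqref{eq:lambda}, $\sigma\le2\sqrt\ell\,\eps^{1.495}$. So $|\hat p_j-p_j|\le\sigma(2\sqrt m+\sigma)\le\eta$ for $j\in H$, and processing times in one class differ by at most $3\eta$.

A job of $H$ with $\lfloor\hat p_j/\eta\rfloor=i$ has $i\ge2$ and $p_j\ge(i-1)\eta$. Taking one job from each class gives $m\ge\eta(1+\dots+h)$, so $h\le\sqrt{2m/\eta}\le\eps^{-0.71}$. Therefore $3\eta\sqrt{h\ln m}\le3\sqrt\ell\,\eps^{1.045}\le\eps$, which is Condition 2.

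The last claim is immediate if $\delta\le N\eps$. Otherwise $N=N_0$, and the maximality of $N_0$ gives $D>\ell/600$. Then
\[
\sigma^2\le\frac{4\ell}{\lambda}\le\frac{2400\,e^{12}}{C_1}N^2\eps^3\le\frac{N^2\eps^3}{25}
\]
for $C_1$ large enough. As $p_j\ge\eps$, we get $p_j\le\bar p_j\le(\sqrt{p_j}+2\sigma)^2\le(1+\frac25N\eps)^2p_j\le(1+N\eps)p_j$.
\end{proof}

\begin{lemma}\label{lem:biasvar}
For all $j\in H$ and $t\in G$,
\begin{equation}\label{eq:bias}
(t-p_j)_+\le\E g_j(t)\le\big(t-(1-8\eps)p_j\big)_++8\eps p_j/m,
\end{equation}
and $\Var g_j(t)\le\eps^{-0.02}p_j/\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:classes}, $p_j$ lies in the closure of its window. If $t$ is outside the window, the mean is therefore $(t-p_j)_+$ and the variance is at most $p_j/\lambda$.

Let $t$ be in the window. Then $u=(t-p_j)/W_j$ lies in $[-1,1]$, and the mean is $W_jQ(u)$. Since $4W_j/N\le8\eps p_j$ and $4^{-r}\le1/m$, Lemma~\ref{lem:poly} gives \eqref{eq:bias}. It also gives $|q_{j,t}^{(i)}(\lambda p_j)|\le W_j(\lambda W_j)^{-i}(i-1)!\,5^D$. By Lemma~\ref{lem:poisson}(b),
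\[
\Var g_j(t)\le25^D\,\frac{p_j}\lambda\sum_{i=1}^D\frac{(i-1)!}{i}\Big(\frac{p_j}{\lambda W_j^2}\Big)^{i-1}
\le25^D\,\frac{p_j}\lambda\sum_{i=0}^{D-1}\Big(\frac{Dp_j}{\lambda W_j^2}\Big)^{i}.
\]
Put $y=e^{\ell/(50D)}/25$, so that $y\ge e^4/25>2$. From $W_j\ge N\eps p_j$ and $p_j\ge\eps$ we get $Dp_j/(\lambda W_j^2)\le D/(\lambda N^2\eps^3)\le y$. The last sum is thus at most $y^D$, and $(25y)^D=\eps^{-0.02}$.
\end{proof}

\begin{lemma}\label{lem:accurate}
With probability at least $0.95$, Condition 3 of Definition~\ref{def:sketch} holds.
\end{lemma}
\begin{proof}
Let $\xi_c=\max_{t\in G}\big|\sum_{j\in H_c}(g_j(t)-\E g_j(t))\big|$. We split the sum into two parts.

The jobs with $\bar p_j\le t$ contribute a partial sum of the independent centered variables $p_j-X_j/\lambda$, taken in order of $\bar p_j$. By Doob's $L^2$ inequality, the expected maximum of its square is at most $4p(H_c)/\lambda$.

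For the jobs whose window contains $t$, we bound the maximum of the squares by their sum over $t\in G$. Each window contains $O(N)$ points of $G$. By independence and Lemma~\ref{lem:biasvar}, that sum has expectation $O(N\eps^{-0.02}p(H_c)/\lambda)$.

Hence $\E\xi_c^2=O(\ell\eps^{-0.02}p(H_c)/\lambda)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:classes} and \eqref{eq:lambda},
\[
\E\sum_c\xi_c=O\Big(\sqrt{\ell\,\eps^{-0.02}\,hm/\lambda}\Big)=O\big(\sqrt\ell\,\eps^{1.12}\big).
\]
By Markov's inequality, $\sum_c\xi_c\le\eps$ with probability at least $0.95$. Assume this, and set $e_c=\xi_c+8\eps p(H_c)/m$. Then $\sum_ce_c\le9\eps$.

The first inequality in \eqref{eq:bias} and identity \eqref{eq:legendre} give $\hat L_c(a)\le L_c(a)+\xi_c$. For the other direction, the choice $t=0$ shows that $\hat L_c(0)\ge0$. Let $a\ge1$, and let $p_{(1)}\le p_{(2)}\le\cdots$ be the processing times in $H_c$. There is $t\in G$ with $(1-9\eps)p_{(a)}\le t\le(1-8\eps)p_{(a)}$. For this $t$,
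\[
at-\sum_{j\in H_c}\big(t-(1-8\eps)p_j\big)_+=\sum_{i=1}^a\min\big(t,(1-8\eps)p_{(i)}\big)\ge(1-9\eps)L_c(a).
\]
The second inequality in \eqref{eq:bias} now gives $\hat L_c(a)\ge(1-9\eps)L_c(a)-e_c$.
\end{proof}

We can now combine the two cases.

\begin{proposition}\label{prop:upper}
There is an absolute constant $c>0$ such that $s(m,\eps,\delta)=O(Be^{-c\rho})$ for all $m\ge2$ and $\eps\le\delta\le\infty$.
\end{proposition}
\begin{proof}
It suffices to achieve relative error $28\eps$. Indeed, dividing $\eps$ by $28$ changes $B$ and $\rho$ only by constant factors.

If $m$ is large, then $\ln(m/\eps)=O(\ln m)$ and $\rho=O(1)$, so Lemma~\ref{lem:plugin} gives the bound.

If $m$ is small, use the Main Algorithm with the Prefix-Sketch-Algorithm. By Lemmas~\ref{lem:first}, \ref{lem:classes} and~\ref{lem:accurate}, with probability at least $0.8$ neither round exceeds its cap and the sketch is accurate. Proposition~\ref{prop:frame} then bounds the error. With $z=\ell/(rN)$, the number of samples is at most
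\[
40m\lambda=80C_1\,\frac{mr^2}{\eps^3\ell}\,z\,e^{-z/100}=O\big(Be^{-z/200}\big).
\]
Finally, $N\le3\delta/\eps$, $r\le3\ln m$ and $\ell\ge\frac12\ln(m/\eps)$, so $z\ge\rho/18$.
\end{proof}

\section{Lower Bounds on the Number of Samples}\label{sec:lower}

Our hard instances have $d=km+1\le m/\eps$ jobs of positive length, and the other $n-d$ jobs have length $0$. We describe them with processing times close to $1$. Each instance is rescaled to total $1$ before it is presented, so the algorithm must estimate $\OPT/P$. In each construction, one vector of reports is valid for all the rescaled instances. Only the labels of the samples then carry information. The symbols $r$ and $D$ are defined anew in this section.

\subsection{Two Distributions with Matching Moments}

Let
\[
b=2^{-32},\qquad\beta=b/m,\qquad\Gamma=10^7,\qquad r=4+\lfloor\log_{256}m\rfloor.
\]
In the next lemma, the essential point is that the range $M$ has order $D/\log m$ and not $D$.

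\begin{lemma}\label{lem:priors}
For every integer $D\ge r$, there are random variables $U^0$ and $U^1$ with values in $[-M,M]$, where $M=2\Gamma D/r$, such that:
\begin{enumerate}[(a)]
\item their moments of orders $1,\dots,2D$ agree;
\item each equals $0$ with probability at least $2/3$ and has second moment at most $1$;
\item $\Pr(U^1=-1)=\beta$, while $\E(-U^0)_+\le10^{-4}\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We extrapolate to the point $0$ from two sets of nodes. The \emph{near} nodes are $y_i=1+i/r$ for $1\le i\le r$. The \emph{far} nodes are $\pm z_j$, where $z_j=\Gamma\sqrt{1+j^2/r^2}$ for $1\le j\le D$. They are the roots, respectively, of
\[
R(z)=\prod_{i=1}^r\Big(1-\frac z{y_i}\Big)
\qquad\text{and}\qquad
F(z)=\prod_{j=1}^D\Big(1+\frac{r^2(1-z^2/\Gamma^2)}{j^2}\Big).
\]
By Lagrange interpolation, every polynomial $f$ of degree at most $2D$ satisfies
\begin{equation}\label{eq:lagrange}
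f(0)=\sum_{\text{nodes }z}\alpha_zf(z),\qquad\text{where }\ \alpha_z=-\frac{F(0)}{z\,(FR)'(z)}.
\end{equation}
We have $F(0)\le\prod_{j\ge1}(1+r^2/j^2)=\sinh(\pi r)/(\pi r)\le e^{\pi r}$.

For the near nodes, $F(y_i)\ge1$, so
\[
|\alpha_{y_i}|=\frac{F(0)}{F(y_i)}\prod_{j\ne i}\frac{y_j}{|y_j-y_i|}\le e^{\pi r}\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}.
\]
Summing over $i$, and using $r^r/r!\le e^r$ and $4e^{\pi+1}<256$, we get
\begin{equation}\label{eq:near}
\sum_{z\text{ near}}|\alpha_z|\le e^{\pi r}\frac{(4r)^{r-1}}{(r-1)!}\le\frac{256^r}4.
\end{equation}

For a far node $z=\pm z_j$,
\[
|zF'(z)|=\frac{2(r^2+j^2)}{j^2}\prod_{i\le D,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|
=\frac{r^2+j^2}{j^2}\cdot\frac{(D-j)!\,(D+j)!}{(D!)^2}\ge1.
\]
Also $|R(z)|\ge(|z|/2-1)^r\ge(|z|/4)^r$. Since $4e^\pi<100$, this gives $|\alpha_z|\le(100/|z|)^r$. As $r\ge4$,
\begin{equation}\label{eq:far}
\sum_{z\text{ far}}|\alpha_z|\,z^2\le2\Gamma^2\Big(\frac{100}\Gamma\Big)^r\sum_{j\ge1}\frac1{1+j^2/r^2}
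\le\pi r\,10^{14-5r}<10^{-4}.
\end{equation}

Let $\nu$ be the signed measure with mass $1$ at $-1$ and mass $-\alpha_z$ at $z-1$, for every node $z$. By \eqref{eq:lagrange}, its positive part $\nu^+$ and negative part $\nu^-$ have the same moments of orders $0,\dots,2D$. By \eqref{eq:near} and \eqref{eq:far}, their common total mass is at most $\sum_z|\alpha_z|\le256^r/3\le1/(3\beta)$.

Let $U^1$ have law $\beta\nu^+$ and let $U^0$ have law $\beta\nu^-$, with the remaining probability placed at $0$ in both cases. Their absolute values are at most $z_D+1\le M$, and (a) holds. The near nodes have been moved into $(0,1]$. So only far nodes give values outside $[-1,1]$, and only far nodes give negative values of $U^0$. Parts (b) and (c) now follow from \eqref{eq:far}.
\end{proof}

\subsection{Hard Instances for Every Number of Machines}

Let $C_0=2000\Gamma/b$, and assume that $\delta\ge C_0\eps$. Set
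\[
k=\Big\lfloor\frac b{1000\eps}\Big\rfloor,\qquad d=km+1,\qquad\gamma=\frac1{10k},\qquad
D=\min\Big\{\lceil\ln d\rceil,\ \Big\lfloor\frac{rk\delta}\Gamma\Big\rfloor\Big\}.
\]
Since $\eps$ is small, $k$ exceeds any absolute constant that we need. We have $k\delta\ge\Gamma$ and $\ln d\ge r$. So $D\ge r$, and Lemma~\ref{lem:priors} applies. The first term in the minimum gives $D/r\le\ln(2k)+7$, and hence $M\le k$. The second gives $M\le2k\delta$. Thus
\begin{equation}\label{eq:range}
\gamma M\le\tfrac1{10}\qquad\text{and}\qquad5\gamma M\le\delta.
\end{equation}

For $v\in\{0,1\}$, the random instance $I^v$ has $p_j=1+\gamma U_j$ for $1\le j\le d$, where the $U_j$ are independent copies of $U^v$. Put $\theta=(1+\gamma M)/(1-\gamma M)$. Every rescaled time $p_j/P$, $j\le d$, lies in $[1/(\theta d),\theta/d]$. By \eqref{eq:range}, $\theta^2\le1+5\gamma M\le1+\delta$. So $\theta/d$ is always a valid report for these jobs.

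We first show that the two instances require different answers.

\begin{lemma}\label{lem:gap}
There is a number $t^*$ such that $(1-\eps)\OPT/P>t^*$ for $I^0$, and $(1+\eps)\OPT/P<t^*$ for $I^1$, each with probability at least $0.95$.
\end{lemma}
\begin{proof}
Let $g=\gamma\beta d$, so that $b/10\le g\le b/5$. In $I^0$, Markov's inequality gives $\sum_j(-U_j)_+\le\beta d/10$ with probability at least $0.99$. Every schedule puts at least $k+1$ of the $d$ jobs on some machine. So on this event
\[
\OPT\ge T_0:=k+1-g/10.
\]

In $I^1$, Chebyshev's inequality shows that the following events hold together with probability at least $0.99$. At least $\beta d/2$ jobs have $U_j=-1$, at least $0.6d\ge k+1$ jobs have $U_j=0$, and $\sum_j|U_j|\le2d$. Here we use that $\beta d\ge bk$ is large.

Give the first machine $\lceil\beta d/2\rceil$ jobs with $U_j=-1$, and add jobs with $U_j=0$ until it has $k+1$ jobs. Its load is at most $k+1-g/2$. Sort the remaining $k(m-1)$ jobs and deal them cyclically to the other machines. The average load of these machines is at most $k+2\gamma d/(m-1)\le k+0.6$, and their loads differ by at most $2\gamma M\le0.2$. Hence
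\[
\OPT\le T_1:=k+1-g/2.
\]

Let $\omega=b/(1000k)$. Then $\eps\le\omega$ and $T_0/T_1\ge1+20\omega$. In both instances $P$ has the same mean $\bar P\ge d/2$, and its variance is at most $\gamma^2d$. As $\gamma/\omega$ is a constant and $d$ is large, $|P-\bar P|\le\omega\bar P$ with probability at least $0.99$. Since $\omega$ is small, we can choose $t^*$ with
\[
\frac{1+\omega}{1-\omega}\cdot\frac{T_1}{\bar P}<t^*<\frac{1-\omega}{1+\omega}\cdot\frac{T_0}{\bar P}.\qedhere
\]
\end{proof}

Next we show that their samples look alike. Let
\[
\Lambda=\frac{D}{e\gamma^2M^2}\,(100d)^{-1/D}=\frac{25k^2r^2}{e\,\Gamma^2D}\,(100d)^{-1/D}.
\]
Given the instance, let $X_j\sim\Poi(\Lambda p_j)$ independently for $1\le j\le d$.

\begin{lemma}\label{lem:close}
The laws of $(X_1,\dots,X_d)$ under $I^0$ and under $I^1$ have total variation distance at most $0.01$.
\end{lemma}
\begin{proof}
Under $I^v$, the coordinates are independent and have mass function $f_v=\E\,\pi_{\Lambda(1+\gamma U^v)}$. Let $\Delta_i$ be the difference between the $i$-th moments of $U^0$ and $U^1$. Then $\Delta_i=0$ for $i\le2D$, and $|\Delta_i|\le2M^i$ for all $i$. Put $y=\frac12(100d)^{-1/D}$. Applying Lemma~\ref{lem:poisson}(c) and expanding the exponential, we get
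\[
\sum_x\frac{(f_0(x)-f_1(x))^2}{\pi_\Lambda(x)}
=\sum_{i\ge0}\frac{(\Lambda\gamma^2)^i}{i!}\Delta_i^2
\le4\sum_{i>2D}\Big(\frac{e\Lambda\gamma^2M^2}{i}\Big)^i
\le4\sum_{i>2D}y^i\le\frac4{(100d)^2}.
\]
By the Cauchy--Schwarz inequality, $\frac12\sum_x|f_0(x)-f_1(x)|\le1/(100d)$. Summing over the $d$ coordinates proves the lemma.
\end{proof}

We are ready to prove the first theorem.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, suppose that some correct algorithm uses at most $\Lambda d/2$ samples. We turn it into a test that recovers $v$ from $(X_1,\dots,X_d)$.

List each job $j$ exactly $X_j$ times, in uniformly random order. Given the instance and the length of the list, the entries are independent weighted samples. The length is Poisson with mean at least $0.9\Lambda d$. Since $4\le D\le\lceil\ln d\rceil$, we have $\Lambda d=\Omega(d^{3/4}/\ln d)$, which is large. So the list has at least $\Lambda d/2$ entries with probability at least $0.99$.

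Run the algorithm on the list, with total load $1$ and reports $\theta/d$, and answer $0$ if its output exceeds $t^*$ and $1$ otherwise. By Lemma~\ref{lem:gap}, the test errs with probability at most $1/3+0.05+0.01<0.4$ under each of $I^0$ and $I^1$. This contradicts Lemma~\ref{lem:close}.

Hence $s(m,\eps,\delta)>\Lambda d/2$. We have $k=\Theta(1/\eps)$, $r=\Theta(\ln m)$ and $D=O(\ln(m/\eps))$, so
\[
s(m,\eps,\delta)=\Omega\big(B\,e^{-\ln(100d)/D}\big).
\]
If $D=\lceil\ln d\rceil$, then $\ln(100d)/D\le2$. Otherwise $D\ge rk\delta/(2\Gamma)$, and $\ln(100d)/D=O(\rho)$. This proves the lower bound in both cases.
\end{proof}

\subsection{A Sharp Threshold for Many Machines}

When $m\ge\eps^{-2}$, the shorter jobs are rare enough to be hidden without matching moments. The second moment method for sparse alternatives \citep[see][]{B02} then locates the threshold.

\begin{proof}[\bf Proof of Theorem~\ref{thm:threshold}]
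First let $\delta\le(2-\zeta)\eps$. Rescale so that $P=m$, put $\tau=\zeta\eps/2$, and draw $\lceil(m/\tau)\ln(3m/\tau)\rceil$ samples. This number is $O(m\log m/(\zeta\eps))$ when $\eps\le\zeta$. By a union bound, all jobs longer than $\tau$ are seen with probability at least $2/3$. Let $T'$ be the larger of $1$ and the optimal makespan of the distinct sampled jobs, computed from their reports. By Lemma~\ref{lem:short}, $(1-\tau)\OPT\le T'\le(1+\delta)\OPT$. The output $T'(1-\eps)/(1-\tau)$ is then correct, because
\[
(1-\eps)(1+\delta)\le1+\eps-\zeta\eps\le(1+\eps)(1-\tau).
\]

Now let $\delta\ge(2+\zeta)\eps$. The upper bound follows from Lemma~\ref{lem:plugin}. For the lower bound, redefine
\[
\gamma=(2+\zeta/2)\eps,\qquad K=\lfloor1/\gamma\rfloor,\qquad d=(K-1)m+1.
\]
Then $K\le1/(2\eps)$ and $K/d\le2/m$. The instance $I_0$ has $d$ jobs of length $1$, so its optimum is $K$. For a set $J$ of $K$ jobs, the instance $I_J$ shortens the jobs in $J$ to $1-\gamma$, and has total $P_1=d-\gamma K$. Placing $J$ on one machine and $K-1$ jobs on each other machine gives makespan $K(1-\gamma)$.

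The value of $\OPT/P$ for $I_J$, divided by its value for $I_0$, is therefore at most
\[
\frac{1-\gamma}{1-\gamma K/d}=1-\gamma+O(\eps^3)<\frac{1-\eps}{1+\eps}.
\]
All positive rescaled times in these instances lie in $[(1-\gamma)/P_1,1/P_1]$, and $1/(1-\gamma)\le1+\delta$. So the report $1/P_1$ is always valid. Thus a correct algorithm distinguishes $I_0$ from $I_J$, for uniformly random $J$, by the labels alone. The two laws of its $s$ samples must have total variation distance at least $1/3$.

Let $q_J$ be the sampling distribution of $I_J$. For two sets $J$ and $J'$,
\[
d\sum_jq_J(j)q_{J'}(j)=\frac d{P_1^2}\big(d-2\gamma K+\gamma^2|J\cap J'|\big)\le1+\frac{2\gamma^2}d|J\cap J'|.
\]
Let $\chi^2$ be the chi-square divergence of the mixture from the law under $I_0$. Then $1+\chi^2$ is the expected $s$-th power of the left side, for independent uniform $J$ and $J'$. If $s\le d\ln m/(8\gamma^2)$, we obtain
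\[
1+\chi^2\le\E\,m^{|J\cap J'|/4}\le\Big(1+m^{1/4}\frac Kd\Big)^K\le\exp\Big(\frac{m^{1/4}}{\eps m}\Big)\le\exp\big(m^{-1/4}\big).
\]
The second step uses $z^{|J\cap J'|}\le\sum_{A\subseteq J\cap J'}z^{|A|}$ for $z\ge0$, together with $\Pr(A\subseteq J')\le(K/d)^{|A|}$. Since $m\ge\eps^{-2}$ and $\eps$ is small, the total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$, a contradiction. Hence $s>d\ln m/(8\gamma^2)=\Omega(m\log m/\eps^3)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

When the total load is known, the optimal makespan can be estimated from weighted samples without reading any processing time. For small $\eps$, we determined the worst-case number of samples up to a constant factor. We also determined what reports of precision $\delta\ge C_0\eps$ save, up to the constant in the exponent, and located the threshold $\delta=2\eps$ when $m\ge\eps^{-2}$.

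Our bounds count samples. The running time depends only on $m$ and $\eps$ in a unit-cost model, but we have optimized neither it nor the constants, which are large. The exact constant in the exponent remains open. So does the range $2\eps<\delta<C_0\eps$ when $m<\eps^{-2}$.

\end{document}
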